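# A Short Convergence Proof for Gradient Descent with Stale Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and Background

Synchronous distributed training runs at the speed of its slowest worker. Backup workers [3] remove this bottleneck at the price of discarding late gradients. Wang, Ma and Jin [9] proposed to keep the late gradients and give them small weights. Their main convergence result (Theorem 2 of [9], whose scalar case is their Theorem 1) says that the iterates still reach the minimizer when the generalized curvature is bounded above and below.

Their proof bounds each error by a fraction of the largest of the $k$ preceding errors, then follows this moving maximum through blocks of $k$ steps. The standard alternative to the block argument is a lemma on delayed recurrences due to Feyzmahdavian, Aytekin and Johansson [5]; see also [6, Lemmas 3.1 and 3.2]. These are the simplest earlier routes we know, and both solve a recurrence of order $k$.

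We use a recurrence of order one. The stale gradients perturb ordinary gradient descent, and the perturbation can sustain at most half of the error that produced it. The limiting error $L$ therefore satisfies $L\le L/2$. The proof needs no moving maximum, blocks, delay lemma or lower bound on the step size. It shares two elementary matrix norm bounds with [9]. The device of improving an eventual bound through a scalar recursion comes from the theory of asynchronous iterations [2], in particular from Tsitsiklis [8].

The stochastic version, Theorem 4 of [9], cannot be proved at full strength, because it is false under the usual meaning of an unbiased gradient. In Section 3 we show that it holds exactly for quadratic objectives, where it follows at once from the deterministic theorem.

## 2 Theoretical Analysis

### 2.1 Setting

Fix $k\ge1$ and arbitrary points $w_0,\dots,w_{k-1}\in\mathbb R^d$. For $t\ge k-1$, let

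$$w_{t+1}=w_t-\alpha_t\nabla f(w_t)-\sum_{i=t-k+1}^{t-1}\beta_{t,i}\nabla f(w_i),\tag{1}$$

with nonnegative weights. We call the indices $i$ in the sum *stale*.

In [9] the weight $\beta_{t,i}$ is written $\alpha_i$, but the examples there choose it anew at each step. This is necessary: for $k\ge2$, a single sequence obeying the hypotheses of [9] would be positive and bounded while satisfying $\alpha_t\ge2\alpha_{t-1}$.

### 2.2 Convergence in Any Dimension

The following notion is from [10] for $d=1$ and from [9] in general.

**Definition 1.** *Generalized Curvature. A differentiable function $f:\mathbb R^d\to\mathbb R$ with minimizer $w^\ast$ has generalized curvature in $[a,b]$ if, for every $w$,*

$$\nabla f(w)=H(w)(w-w^\ast)\tag{2}$$

*for some symmetric matrix $H(w)$ with eigenvalues in $[a,b]$.*

Symmetry is implicit in [9], whose inequality (9) uses the eigenvalue bounds as norm bounds. Section 2.3 shows that it cannot be dropped.

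**Theorem 1.** *Let $f$ have generalized curvature in $[a,b]$, where $0<a\le b$. Suppose that*

$$\alpha_t\le\frac1b,\qquad \sum_i\beta_{t,i}\le\frac a{2b}\,\alpha_t,\qquad \sum_t\alpha_t=\infty .$$

*Then $w_t\to w^\ast$.*

This contains Theorems 1 and 2 of [9], which also assume that $f$ is strictly convex and that $\alpha_t\ge c>0$.

*Proof.* Put $r_t=\|w_t-w^\ast\|$. By symmetry, $\|I-\alpha_tH(w)\|\le1-a\alpha_t$ and $\|H(w)\|\le b$. If $M\ge0$ bounds $r_i$ at the stale indices, the sum in (1) has norm at most $a\alpha_tM/2$. The triangle inequality then gives

$$r_{t+1}-\frac M2\le(1-a\alpha_t)\Big(r_t-\frac M2\Big).\tag{3}$$

For $M=\max_{i<k}r_i$, inequality (3) preserves the bound $r_t\le M$, so $L=\limsup r_t$ is finite. For any $M>L$, it holds for all $t$ from some $T$ on. Since $\prod_{t\ge T}(1-a\alpha_t)=0$, iterating it gives $L\le M/2$. Hence $L\le L/2$, and $L=0$. □

**Example 1.** *Missing Gradients.* If a stale gradient fails to arrive, set its weight to zero. The hypotheses of Theorem 1 still hold, whatever the pattern of such losses.

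**Example 2.** *Skipped Steps.* Let $k=2$ and let $\alpha_t$ alternate between $0$ and $1/b$. Theorem 1 applies. The recurrence used in [9], namely $r_{t+1}\le(1-a\alpha_t/2)\max(r_t,r_{t-1})$, does not suffice here, since the sequence $r_{t+1}=1-a\alpha_t/2$ satisfies it. Conversely, (3) implies the recurrence of [9] for every $k$, so the linear rate obtained there for $\alpha_t\ge c$ is retained.

### 2.3 Nonsymmetric Case

This subsection only justifies our reading of the hypothesis, and nothing else depends on it. It uses the standard subdifferential rules for maxima, conjugates and Moreau envelopes [7].

**Example 3.** *A Cycle.* We construct a strongly convex $f$ on $\mathbb R^2$ that satisfies (2) with diagonalizable matrices having eigenvalues in $[\frac12,1]$, but for which (1) has a cycle with admissible weights.

Let $\ell(g)=|g_1|+g_2/10-0.26$. Put $F(g)=\max\{\|g\|^2/2,\ \ell(g)\}$ for $g_2\le0$, and $F(g)=+\infty$ otherwise. Its convex conjugate $\varphi$ satisfies $0\le\varphi(x)\le\|x\|^2/2$. Define

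$$\psi(x)=\max\Big\{\varphi(x),\frac{\|x\|^2}4\Big\}+\frac{\|x\|^2}{80},\qquad f(w)=\min_x\big\{\psi(x)+20\|w-x\|^2\big\}.$$

Then $f$ is differentiable, strongly convex, even in its first coordinate, and minimized at $0$. Moreover, $\nabla f(x+g/40)=g$ if and only if $g\in\partial\psi(x)$.

*Curvature.* Suppose that $g=\mu x\in\partial\varphi(x)$ and $\varphi(x)>0$. Then $\mu>0$ by convexity, and the relation $x\in\partial F(g)$ reads

$$(1/\mu-\lambda)\,g=(1-\lambda)\big(\operatorname{sign}g_1,\tfrac1{10}\big)+(0,\nu),$$

where $\lambda\in[0,1]$, $\nu\ge0$ and $\nu g_2=0$. If $\lambda<1$, then $\ell$ attains the maximum defining $F$, so $g_1\ne0$. The first coordinate gives $1/\mu>\lambda$, and the second then gives $g_2>0$, which is impossible. Thus $\lambda=1$, and taking the inner product with $g$ gives $\mu=1$.

It follows that $mx\in\partial\psi(x)$ with $x\neq0$ forces $m\in[\frac{21}{40},\frac{41}{40}]$. Also $\partial\psi(0)=\{0\}$. Hence $\nabla f(w)=hw$ with $w\ne0$ forces $h=m/(1+m/40)\in[\frac12,1]$. At such points take $H(w)=hI$, and take $H(0)=I$. At every other point, $w$ and $g=\nabla f(w)$ form a basis. There define $H(w)$ by $w\mapsto g$ and $g\mapsto\frac32g-\frac12w$. Its eigenvalues are $\frac12$ and $1$.

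*The cycle.* Let $p=(1,\frac1{10})$ and $u=(\frac53,0)-p/40$. Since $\ell(u)>1.38>\|u\|^2/2$, we have $\nabla F(u)=p$. Therefore $u\in\partial\varphi(p)$ and $\varphi(p)=0.26>\|p\|^2/4$. So $(\frac53,0)\in\partial\psi(p)$, which gives

$$\nabla f\big(\pm\tfrac{25}{24},\tfrac1{10}\big)=\big(\pm\tfrac53,0\big).$$

Take $k=3$, $\alpha_t=1$, $\beta_{t,t-1}=0$ and $\beta_{t,t-2}=\frac14$. These weights are admissible for $a=\frac12$ and $b=1$. Since $\frac54\cdot\frac53=2\cdot\frac{25}{24}$, the sequence $w_t=((-1)^t\frac{25}{24},\frac1{10})$ solves (1).

## 3 Extension to SGD

Now let the weights be deterministic, and replace each $\nabla f(w_i)$ in (1) by an estimate $X_i$. The starting points and the estimates are assumed integrable. We call the estimates *unbiased* if

$$\mathbf E[X_i\mid w_0,\dots,w_i,X_0,\dots,X_{i-1}]=\nabla f(w_i).\tag{4}$$

Theorem 4 of [9] asserts that $\mathbf Ew_t\to w^\ast$ under the hypotheses of the deterministic theorem there. The conditioning in (4) is not written in [9]. Without it, $\nabla f(w_i)$ would be nonrandom, as would $w_i$ by strict convexity, and the assertion would reduce to Theorem 1.

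With the conditioning, the assertion fails. This agrees with what is known without staleness: constant-step SGD has no asymptotic bias on quadratics [1], but is biased in general [4].

**Example 4.** *Persistent Bias.* Let $d=k=1$ and $f'(w)=\max(w,w/2)$. Then $f$ is strictly convex, with $w^\ast=0$, $a=\frac12$ and $b=1$. Take $\alpha_t=1$ and $X_t=f'(w_t)-\xi_t$, where the $\xi_t$ are independent uniform signs. The update is

$$w_{t+1}=\tfrac12\min(w_t,0)+\xi_t .$$

For $t\ge1$ we have $w_t\le\xi_{t-1}$, so $\mathbf Ew_{t+1}\le-\frac14$.

The faulty step in [9] is inequality (16), which applies the bounds on the random matrix $H(w_i)$ as if it were outside the expectation. The next theorem identifies the objectives for which the conclusion survives.

**Theorem 2.** *Fix $f$ and weights as in Theorem 1, with $f$ convex and $\alpha_t\ge c>0$. Then $\mathbf Ew_t\to w^\ast$ for all starting points and all unbiased estimates if and only if $f$ is quadratic.*

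*Proof.* If $f$ is quadratic, then $\mathbf EX_i=\nabla f(\mathbf Ew_i)$. The means therefore satisfy (1), and Theorem 1 applies.

For the converse, translate so that $w^\ast=0$ and fix deterministic starting points. The gradient of a differentiable convex function is continuous. Let $Z$ be a mean-zero random vector with finitely many values, and let $Z_1,Z_2,\dots$ be independent copies. Use exact gradients except at times $T_1<T_2<\cdots$, where

$$X_{T_n}=\nabla f(w_{T_n})-Z_n/\alpha_{T_n}.$$

We choose these times recursively. The first $n-1$ perturbations produce finitely many trajectories, and by Theorem 1 each tends to $0$ if it is not perturbed again. So there is a deterministic $T_n>T_{n-1}+k$, with $T_0=0$, such that $\|w_i\|\le1/n$ for $T_n-k<i\le T_n$ on all of them.

The estimates are unbiased, and $w_{T_n+1}=Z_n+o(1)$ uniformly over outcomes. Taking expectations in the next update gives

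$$\mathbf Ew_{T_n+2}-\mathbf Ew_{T_n+1}=-\alpha_{T_n+1}\,\mathbf E\nabla f(Z)+o(1).$$

The left side tends to $0$ and $\alpha_{T_n+1}\ge c$, so $\mathbf E\nabla f(Z)=0$. Taking $Z$ uniform on the list $x,-x$ shows that $\nabla f$ is odd. Taking it uniform on $x,y,-x-y$ then shows that $\nabla f$ is additive. A continuous additive map is linear, so $f$ is quadratic. □

## 4 Conclusion and Future Work

The deterministic theorem of [9] follows, under weaker hypotheses, from the single first-order inequality (3). The original proof is already short, so the saving is modest in length: what disappears is the analysis of a delayed recurrence. The stochastic theorem of [9] is false in general. Its valid part, the quadratic case, is the deterministic theorem applied to the means.

Two questions remain:

- What is the largest total stale weight that guarantees convergence for given $a$, $b$ and $k$?
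- How much smaller must that weight be when $H$ is not symmetric?
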